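\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\Proof{\par\noindent{\bf Proof: }}
\def\Done{\hfill\rule{0.5em}{0.5em}\par\medskip}
\def\Ax#1{[\mathsf{#1}]}
\def\CWCn{[\mathsf{CWC}_n]}
\def\Cwcn{[\mathsf{cwc}_n]}
\def\Logic#1#2{\mathbf{#1}_{\mathbf{#2}}}
\def\ALi{\Logic{AL}{i}}
\def\ALc{\Logic{AL}{c}}
\def\SLi{\Logic{SL}{i}}
\def\HLi{\Logic{HL}{i}}
\def\HLc{\Logic{HL}{c}}
\def\NLi{\Logic{NL}{i}}
\def\NLc{\Logic{NL}{c}}
\def\CLi{\Logic{CL}{i}}
\def\CLc{\Logic{CL}{c}}
\def\Lolly{\multimap}
\def\Dy{\mathbb{D}}
\def\VK{\mathbf{K}}
\def\VM{\mathbf{M}}
\def\Acc{\mathcal{A}}
\def\Rej{\mathcal{R}}
\def\Ones{\mathbf{1}}
\def\Up#1{\lceil #1 \rceil}
\def\Wt#1{\langle #1 \rangle}

\title{Nearly Continuous Logic Has Unique Halving but Is Undecidable}
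\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Arthan and Oliva used the hoop axiom to prove that the halving operator of
continuous logic is unique. We examine what happens when that axiom is relaxed.
Two of its consequences are enough for uniqueness and for algebraic
completeness. However, the resulting propositional logic is undecidable, even
for sequents built by implication from falsehood and one variable. With a fixed
finite number of variables, it remains undecidable after adding double negation
elimination and, for all $n$ at once, the hoop axiom with relative error
$2^{-n}$. The proof also shows that commutative integral residuated lattices
with square roots have an undecidable equational theory.
\end{abstract}

\section{Introduction}\label{sec:introduction}

(First, a word on conventions. As is usual in continuous logic, stronger
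propositions get larger truth values. Thus $0$ stands for truth, $1$ stands for
falsehood and conjunction is a sum. Readers who write conjunction as a product
should reverse all inequalities between truth values and read $x/2$ as
$\sqrt{x}$.)

Propositional continuous logic, $\CLc$, is the logic of the interval $[0,1]$
under capped addition, truncated subtraction and halving \cite{BY13,BYP10}.
In 2012, Arthan and Oliva \cite{AO13} analysed it as an extension of
intuitionistic affine logic, $\ALi$, by three ingredients: double negation
elimination, axioms making $A/2$ equivalent to $A/2 \Lolly A$, and the axiom
$\Ax{CWC}$, which corresponds to the identity
\[
x + (x \to y) = y + (y \to x)
\]
defining the algebras called hoops. Their main theorem says that in a hoop the
equation $a = a \to b$ has at most one solution $a$. This makes halving
well-defined on the term model and so yields a completeness theorem. They also
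obtain the law $b/2 + b/2 = b$ and two refinements of uniqueness: if
$a \ge a \to b$ then $a \ge b/2$, and if $a \le a \to b$ then $a \le b/2$.

It is natural to try to improve these results by weakening $\Ax{CWC}$, which is
an awkward axiom to reason with. Suppose we discard it and keep just two of its
consequences, the law $b/2 + b/2 = b$ and the rule for $a \ge b/2$. Uniqueness
and completeness then survive, with very short proofs. One might expect the
resulting logic, $\HLi$, to be decidable too. Below it lies affine logic, which
is decidable even with additives and exponentials \cite{Kopylov01}. Above it
lies $\CLc$, which reduces to linear arithmetic.

We show that this expectation is wrong, and that no approximate form of
$\Ax{CWC}$ in the following sense repairs it. Let {\em nearly continuous
logic}, $\NLc$, be $\HLi$ with double negation elimination and with all the
axioms saying that $\Ax{CWC}$ holds up to a relative error of $2^{-n}$. It
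proves every theorem of $\CLc$ to within any positive tolerance. Nevertheless,
{\em every logic between $\HLi$ and $\NLc$ is undecidable}. The lower end of
this interval can be moved down to a logic $\SLi$ that expresses H\"ohle's
axioms for square roots \cite{Hoehle95}. The hard sequents are purely
implicational, so halving appears only in their proofs.
Figure~\ref{fig:logics} shows the logics concerned. We make no claim about
logics that lack one of the two retained principles, or that include the rule
for $a \le b/2$.

\begin{figure}[h]
\[
\begin{array}{ccccccccc}
\ALc & & \longrightarrow & & \boxed{\HLc} & \longrightarrow & \boxed{\NLc}
  & \longrightarrow & \CLc \\[1mm]
\uparrow & & & & \uparrow & & \uparrow & & \uparrow \\[1mm]
\ALi & \longrightarrow & \boxed{\SLi} & \longrightarrow & \boxed{\HLi}
  & \longrightarrow & \boxed{\NLi} & \longrightarrow & \CLi
\end{array}
\]
\caption{Inclusions between the Logics (Boxes Mark Those Proved Undecidable)}
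\label{fig:logics}
\end{figure}

The idea of the proof is that a hypothesis $A$ can be cut into pieces
$A/2, A/4, A/8, \ldots$. If each step of a computation is carried out on half
the scale of its neighbour, a fixed stock of hypotheses pays for a computation
of any length. Halving thereby does the job of the exponential of linear logic.

Section~\ref{sec:logics} defines the logics. Section~\ref{sec:semantics} gives
their semantics, extends the uniqueness and completeness theorems to them and
constructs the models we need. Section~\ref{sec:main} proves undecidability,
using a lemma on stochastic matrices whose proof is in the appendix.
Section~\ref{sec:further} reduces the number of variables to one for the logics
up to $\HLc$, treats residuated lattices and compares $\NLc$ with $\CLc$.
Section~\ref{sec:final} discusses related work and what remains open.

\section{The Logics}\label{sec:logics}

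We use the framework of \cite{AO13}. Formulas are built from variables and the
constant $1$ by implication $A \Lolly B$, conjunction $A \otimes B$ and halving
$A/2$. We treat $0$ as short for $1 \Lolly 1$ and write $A/2^n$ for the result
of halving $A$ $n$ times. Implication associates to the right. In a sequent
$\Gamma \vdash A$, the context $\Gamma$ is a finite multiset. All the logics
have the same four rules:
\[
\frac{\Gamma, A \vdash B}{\Gamma \vdash A \Lolly B}
\qquad\qquad
\frac{\Gamma \vdash A \qquad \Delta \vdash A \Lolly B}{\Gamma, \Delta \vdash B}
\]
\[
\frac{\Gamma \vdash A \qquad \Delta \vdash B}{\Gamma, \Delta \vdash A \otimes B}
\qquad\qquad
\frac{\Gamma \vdash A \otimes B \qquad \Delta, A, B \vdash C}
     {\Gamma, \Delta \vdash C}
\]
Their axioms are drawn from Figure~\ref{fig:axioms} as specified in
Table~\ref{tab:logics}. Since each axiom has an arbitrary context, weakening is
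admissible.

\begin{figure}[t]
\[
\begin{array}{|l@{\qquad}l|}
\hline
\Ax{ASM} & \Gamma, A \vdash A \\
\Ax{EFQ} & \Gamma, 1 \vdash A \\
\Ax{DNE} & \Gamma, (A \Lolly 1) \Lolly 1 \vdash A \\
\Ax{CWC} & \Gamma, A \otimes (A \Lolly B) \vdash B \otimes (B \Lolly A) \\
\Ax{HLB} & \Gamma, A/2, A/2 \vdash A \\
\Ax{HUB} & \Gamma, A/2 \Lolly A \vdash A/2 \\
\hline
\Ax{SPL} & \Gamma, A \vdash A/2 \otimes A/2 \\
\Ax{DIS} & \Gamma, (A \Lolly B)/2, A/2 \vdash B/2 \\
\CWCn & \Gamma, A/2^n, A \otimes (A \Lolly B) \vdash B \otimes (B \Lolly A) \\
\hline
\end{array}
\]
\caption{Old and New Axiom Schemata}
\label{fig:axioms}
\end{figure}

\begin{table}[t]
\centering
\begin{tabular}{|c|l|l|}
\hline
{\bf Logic} & {\bf Axioms} & {\bf Models} \\
\hline\hline
$\ALi$ & $\Ax{ASM} + \Ax{EFQ}$ & bounded pocrims \\
$\SLi$ & $\ALi + \Ax{HLB} + \Ax{SPL} + \Ax{DIS}$ & bounded halving pocrims \\
$\HLi$ & $\SLi + \Ax{HUB}$ & bounded strict halving pocrims \\
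$\NLi$ & $\HLi + \CWCn$ for all $n$ & the same, with $\Cwcn$ for all $n$ \\
$\CLi$ & $\ALi + \Ax{CWC} + \Ax{HLB} + \Ax{HUB}$ & bounded coops \\
\hline
$\Logic{X}{c}$ & $\Logic{X}{i} + \Ax{DNE}$
  & involutive models of $\Logic{X}{i}$ \\
\hline
\end{tabular}
\vspace{2mm}
\caption{Axioms and Models}
\label{tab:logics}
\end{table}

The first six schemata, the {\em affine logics} $\ALi$ and $\ALc$ and the
{\em continuous logics} $\CLi$ and $\CLc$ are those of \cite{AO13}.

{\em Square root logic}, $\SLi$, lets us split a formula into two halves
$\Ax{SPL}$, put the halves together again $\Ax{HLB}$ and distribute halving
over implication $\Ax{DIS}$.

The {\em halving logics}, $\HLi$ and $\HLc$, also have $\Ax{HUB}$. They are the
continuous logics with $\Ax{CWC}$ replaced by $\Ax{SPL}$ and $\Ax{DIS}$.

The {\em nearly continuous logics}, $\NLi$ and $\NLc$, allow $\Ax{CWC}$ to be
used on payment of an extra assumption $A/2^n$, with $n$ as large as we please.

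By a logic {\em between} $\mathbf{L}$ and $\mathbf{L}'$ we mean any set of
sequents that includes all those provable in $\mathbf{L}$ and only ones
provable in $\mathbf{L}'$.

\section{Algebraic Semantics}\label{sec:semantics}

A {\em pocrim} is a partially ordered commutative monoid $(M, 0, +; \ge)$ with
least element $0$ and an operation $\to$ such that $x + y \ge z$ iff
$x \ge y \to z$. In a pocrim, $x \to y = 0$ iff $x \ge y$, and
$x \to (y \to z) = (x + y) \to z$. A pocrim is {\em bounded} if it has a
greatest element $1$, and {\em involutive} if in addition
$(x \to 1) \to 1 = x$. A {\em hoop} is a pocrim satisfying the identity
displayed in the introduction. A {\em coop} is a hoop with an operation $/2$
such that $x/2 = x/2 \to x$.

\begin{Definition}
A {\em halving pocrim} is a pocrim with an operation $/2$ satisfying the first
two of the following laws. It is {\em strict} if it satisfies all three.
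\[
\begin{array}{l@{\qquad\qquad}r}
x/2 + x/2 = x & \Ax{h_1} \\
\mbox{if $y + y \ge x$, then $y \ge x/2$} & \Ax{h_2} \\
x/2 \to x = x/2 & \Ax{h_3}
\end{array}
\]
\end{Definition}

Laws $\Ax{h_1}$ and $\Ax{h_2}$ are H\"ohle's definition of a square root
\cite{Hoehle95} in additive notation. By residuation, $\Ax{h_2}$ is also the
rule that $a \ge a \to b$ implies $a \ge b/2$. Every coop satisfies both laws
(see \cite{AO13} and \cite[Theorem~3]{AO12}) and so is a strict halving pocrim.
The algebraic counterpart of $\CWCn$ is
\[
x/2^n + x + (x \to y) \ge y + (y \to x). \eqno{\Cwcn}
\]

\begin{Lemma}\label{lem:unique}
In a halving pocrim, $(x \to y)/2 = x/2 \to y/2$. In a strict halving pocrim,
$a = a \to b$ iff $a = b/2$.
\end{Lemma}
\Proof
By $\Ax{h_1}$, twice $(x \to y)/2 + x/2$ is $(x \to y) + x \ge y$. So
$(x \to y)/2 + x/2 \ge y/2$ by $\Ax{h_2}$, i.e., $(x \to y)/2 \ge z$, where
$z = x/2 \to y/2$. Conversely, $z + z + x = (z + x/2) + (z + x/2) \ge y$, so
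$z + z \ge x \to y$ and $z \ge (x \to y)/2$.

If $a = a \to b$, then $a \ge b/2$ by $\Ax{h_2}$, and hence
$a = a \to b \le b/2 \to b = b/2$ by $\Ax{h_3}$. The converse is $\Ax{h_3}$.
\Done

An assignment $\alpha$ of elements to variables gives each formula $A$ a value
$v_\alpha(A)$, with $\otimes$ read as $+$ and $\Lolly$ as $\to$. A sequent
$C_1, \ldots, C_n \vdash A$ is {\em valid} in an algebra if
$v_\alpha(C_1) + \cdots + v_\alpha(C_n) \ge v_\alpha(A)$ for every $\alpha$.

\begin{Theorem}\label{thm:complete}
$\SLi$ is sound and complete for bounded halving pocrims. This remains true if
any of $\Ax{HUB}$, $\Ax{DNE}$ and the $\CWCn$ are added to the logic and the
algebras are correspondingly required to be strict, to be involutive and to
satisfy $\Cwcn$.
\end{Theorem}
\Proof
Soundness is an induction on proofs, using Lemma~\ref{lem:unique} for
$\Ax{DIS}$. For completeness, form the term model as in \cite{AO13}: formulas
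modulo interderivability make a bounded pocrim in which $\ge$ is derivability.
If $A \vdash B$ is provable, so is $\vdash A \Lolly B$. Then $\Ax{SPL}$ and
weakening give $\vdash (A \Lolly B)/2$, and $\Ax{DIS}$ gives $A/2 \vdash B/2$.
So halving is well-defined and monotone on the term model. Law $\Ax{h_1}$ holds
by $\Ax{HLB}$ and $\Ax{SPL}$. If $y + y \ge x$, then $y \ge y \to x$, whence
\[
y = y/2 + y/2 \ge (y \to x)/2 + y/2 \ge x/2,
\]
which proves $\Ax{h_2}$. Each optional axiom gives the corresponding law
directly, since $x/2 \ge x/2 \to x$ and $x \ge (x \to 1) \to 1$ already hold.
Finally, a sequent valid in the term model is provable.
\Done

As $\CLi$ is complete for bounded coops \cite{AO13}, this justifies the
inclusions in Figure~\ref{fig:logics}. We now construct strict halving pocrims
that need not be hoops but come very close. Let $\Dy$ be the ring of dyadic
rationals.

\begin{Definition}
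Let $(T, \preceq)$ be a finite non-empty poset and let $\theta \in \Dy$ with
$0 \le \theta < 1$. Then $\VK(T, \theta)$ consists of the functions
$x : T \to \Dy_{\ge 0}$ such that
\[
x(t) \ge x(s) \mbox{ whenever } t \preceq s,
\qquad
x(t) \ge \theta\, x(s) \mbox{ for all } s, t,
\]
with order, addition and halving defined pointwise.
\end{Definition}

For an arbitrary $f : T \to \Dy$, put
\[
\Up{f}(t) = \max\Bigl\{0,\ \max_{s \succeq t} f(s),\
                      \theta \max_{s \in T} f(s)\Bigr\}.
\]
This function is order-reversing and its values lie between $\theta\mu$ and
$\mu$, where $\mu = \max\{0, \max f\}$. So it belongs to $\VK(T, \theta)$, and
it is clearly the least member that is pointwise at least $f$. In particular,
\[
\mbox{if for each $t$ there is $s \succeq t$ with $f(s) \ge g(t)$,
then $\Up{f} \ge \Up{g}$.} \eqno{(\dagger)}
\]

\begin{Lemma}\label{lem:K}
$\VK(T, \theta)$ is a strict halving pocrim with $x \to y = \Up{y - x}$. It
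satisfies $\Cwcn$ if $\theta^2 (1 + 2^{-n}) \ge 1$.
\end{Lemma}
\Proof
Residuation follows from the minimality of $\Up{y - x}$. Laws $\Ax{h_1}$ and
$\Ax{h_2}$ hold pointwise, and $x/2 \to x = \Up{x/2} = x/2$.

If $y \ge x$, then $y + (y \to x) = y \le x + (x \to y)$ and $\Cwcn$ holds.
Otherwise choose $s$ where $x - y$ takes its maximum, which is positive. For
every $t$,
\[
y(t) + (y \to x)(t) \le \frac{y(s)}{\theta} + x(s) - y(s)
  \le \frac{x(s)}{\theta} \le \frac{x(t)}{\theta^2} \le (1 + 2^{-n})\, x(t),
\]
and again $\Cwcn$ holds.
\Done

To obtain involutive models we use the familiar double negation construction.
Fix a variable $Q$. The {\em anchored} formulas are defined inductively: $Q$ is
anchored, and $A \Lolly B$ is anchored if $B$ is anchored and $A$ is either
anchored or a variable.

\begin{Lemma}\label{lem:regular}
Let $\alpha$ be an assignment in a strict halving pocrim $\VM$ and let
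$q = \alpha(Q)$. The set $M_q = \{x \to q \mid x \in M\}$, with the order,
implication and halving of $\VM$ and a suitable sum, is an involutive strict
halving pocrim $\VM_q$ with greatest element $q$. It satisfies $\Cwcn$ if $\VM$
does. There is an assignment in $\VM_q$ that gives each anchored formula $A$
the value $v_\alpha(A)$.
\end{Lemma}
\Proof
Write $\lnot x = x \to q$ and $jx = \lnot\lnot x$. In any pocrim, $j$ is
monotone, $\lnot jx = \lnot x$ and
$x \to \lnot z = \lnot(x + z) = z \to \lnot x$. Hence, for $x \in M$ and
$y \in M_q$,
\[
jy = y, \qquad x \to y \in M_q, \qquad jx \to y = x \to y. \eqno{(\ddagger)}
\]
Define $x \oplus y = j(x + y)$. By $(\ddagger)$, $x \oplus y \ge z$ iff
$x + y \ge z$ when $z \in M_q$, which gives residuation. Also
$\lnot(jx + z) = \lnot(x + z)$, so an iterated $\oplus$-sum is $j$ of the
corresponding sum in $\VM$. This gives the ordered monoid laws, with identity
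$0 = \lnot q$. The greatest element is $q = \lnot 0$, and $\VM_q$ is involutive
by $(\ddagger)$.

By Lemma~\ref{lem:unique} and $\Ax{h_3}$,
$(\lnot x)/2 = x/2 \to \lnot(q/2)$, so $M_q$ is closed under halving. Laws
$\Ax{h_2}$ and $\Ax{h_3}$ are then inherited, while $\Ax{h_1}$ and $\Cwcn$
follow on applying $j$ to both sides. An induction using $(\ddagger)$ shows
that $j \circ \alpha$ is the required assignment.
\Done

\section{Automata, Proofs and Counterexamples}\label{sec:main}

Fix disjoint recursively enumerable sets $\Acc, \Rej \subseteq \mathbb{N}$ that
are {\em recursively inseparable}: no decidable set contains $\Acc$ and is
disjoint from $\Rej$. We will compute from each number $k$ a sequent $\Sigma_k$
that has a proof in $\SLi$ when $k \in \Acc$ and has counterexamples in
algebras $\VK(T, \theta)$, for every $\theta$, when $k \in \Rej$.

Our starting point is a probabilistic automaton. A matrix is {\em stochastic}
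if its entries are non-negative and each row sums to $1$. Given stochastic
matrices $S_0, S_1$ and a column vector $y$, define $y_w$ for words
$w \in \{0,1\}^*$ by $y_\varepsilon = y$ and $y_{wa} = S_a y_w$. The following
is proved in the appendix.

\begin{Lemma}\label{lem:matrices}
There are a number $d$, stochastic $d \times d$ matrices $S_0, S_1$ over $\Dy$
and an algorithm computing from $k$ a vector $y \in (\Dy \cap [-2,2])^d$ such
that:
\begin{itemize}
\item[(i)] if $k \in \Acc$, then $y_w(1) \le 0$ for some non-empty word $w$;
\item[(ii)] if $k \in \Rej$, then $y_w(1) > 0$ for every word $w$, and there is
$N \ge 1$ such that all entries of $y_w$ are positive whenever $|w| = N$.
\end{itemize}
\end{Lemma}

We store the vectors $y_w$ alternately in two banks of registers. Let $I$ be
the set consisting of the following symbols, where $a, b \in \{0,1\}$:
\begin{itemize}
\item $x_{b,1}, \ldots, x_{b,d}$, which make up {\em bank} $b$;
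\item the {\em gates} $g_{b,a}$, of {\em side} $b$, and one more gate $g_*$, of
side $0$;
\item a symbol $z$, which will hold a scale factor.
\end{itemize}
We identify $I$ with the standard basis of $\Dy^I$ and write $\|\cdot\|$ for
the maximum norm. The {\em constraints} are the following vectors, for
$a, b \in \{0,1\}$ and $1 \le j \le d$:
\[
\begin{array}{l@{\qquad\qquad}r}
g_{b,a} - x_{b,j} + 2 \sum_i S_a(j,i)\, x_{1-b,i} & \Ax{c_1} \\[1mm]
g_{b,a} + x_{b,1} & \Ax{c_2} \\[1mm]
g_* - x_{0,j} + y(j)\, z & \Ax{c_3} \\[1mm]
z & \Ax{c_4}
\end{array}
\]
Think of a constraint as a linear form that must be non-negative. Giving its
gate a large value switches it off. A {\em jump of side $b$} is a pair
$(g, g')$ in which $g$ is a gate of side $b$ and $g'$ is $g_{1-b,0}$ or
$g_{1-b,1}$. It will pass control from $g$ to $g'$ while preserving bank $b$.
Every constraint $\lambda$ has $\|\lambda\| \le 2$. Let $D$ be the least
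positive integer such that all the vectors $D\lambda$ are integral.

The variables of $\Sigma_k$ are $Q$ and, for each $i \in I$, two variables
$P_i^+$ and $P_i^-$. A {\em weighting} $u$ attaches a number
$u(P) \in \Dy_{\ge 0}$ to each $P = P_i^\pm$. If these numbers are integers,
$[u]$ denotes the formula $P_1 \Lolly \cdots \Lolly P_n \Lolly Q$ whose
antecedents list each $P$ exactly $u(P)$ times, in some fixed order. For
$m \in \{1,2,3\}$ and $\xi \in \Dy^I$ with $\|\xi\| \le m$, define a weighting
by
\[
\Wt{m, \xi}(P_i^\pm) = D\,(m \pm \xi(i)).
\]
Let $\Wt{m, \xi}_b$ be the same weighting, except that $P_i^+$ and $P_i^-$ get
weight $0$ for $i$ in bank $b$. The multiset $\Gamma_k$ consists of the
following formulas:
\[
\begin{array}{l@{\qquad}l}
{[\Wt{3, 0}]}, & \\[1mm]
{[\Wt{2, 0}] \Lolly [\Wt{2, \lambda}]}
  & \mbox{for each constraint $\lambda$}, \\[1mm]
{[\Wt{3, g'}_b] \Lolly [\Wt{3, g}_b]}
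  & \mbox{for each jump $(g, g')$ of side $b$}.
\end{array}
\]
Finally, $\Sigma_k$ is the sequent
\[
\Gamma_k, \Gamma_k, \Gamma_k, \Gamma_k \vdash [\Wt{3, g_*}].
\]
All its formulas are anchored, and its set of variables does not depend on $k$.

We deal first with proofs. In a halving pocrim, let $(m/2^n)x$ be the sum of
$m$ copies of $x/2^n$. By $\Ax{h_1}$, this depends only on the number $m/2^n$
and on $x$, and $(\rho + \rho')x = \rho x + \rho' x$. Given an assignment
$\alpha$, we may therefore put $\alpha(u) = \sum_P u(P)\alpha(P)$ for any
weighting $u$. Then $\alpha(u + u') = \alpha(u) + \alpha(u')$, and for integral
$u$ the value of $[u]$ is $\alpha(u) \to \alpha(Q)$. The argument falls into
six claims.

\begin{Lemma}\label{lem:proofs}
Let $\alpha$ be an assignment in a halving pocrim, let $q = \alpha(Q)$ and let
$\eta$ be the sum of the values of the formulas in $\Gamma_k$. For
$\xi \in \Dy^I$ with $\|\xi\| \le 3$ and $\rho \in \Dy_{\ge 0}$, call
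$(\xi, \rho)$ {\em good} if
\[
\rho\eta + \alpha(\Wt{3, \xi}) \ge q.
\]
Let $\Lambda$ be the set of convex combinations, with dyadic coefficients, of
the constraints and the zero vector. Then:
\begin{itemize}
\item[(1)] $(0, 1)$ is good, and a good pair stays good if $\rho$ is increased;
\item[(2)] a convex combination of good pairs with dyadic coefficients is good;
\item[(3)] if $(\xi, \rho)$ is good, $\|\xi\| \le 1$ and
$\lambda \in \Lambda$, then $(\xi + \lambda, \rho + 1)$ is good;
\item[(4)] if $(\xi, 4)$ is good, $\|\xi\| \le 1$ and $\lambda \in \Lambda$,
then $((\xi + \lambda)/2, 3)$ is good;
\item[(5)] if $(g, g')$ is a jump of side $b$, $\xi$ vanishes outside bank $b$
and $(\xi + g', 3)$ is good, then $(\xi + g, 4)$ is good;
\item[(6)] if $k \in \Acc$, then $(g_*, 4)$ is good.
\end{itemize}
\end{Lemma}
\Proof
We begin with an observation. If $[u'] \Lolly [u]$ is in $\Gamma_k$, then for
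any weighting $u_0$,
\[
\rho\eta + \alpha(u_0 + u') \ge q
\quad\mbox{implies}\quad
(\rho + 1)\eta + \alpha(u_0 + u) \ge q. \eqno{(*)}
\]
Indeed, the first inequality says that
$\rho\eta + \alpha(u_0) \ge v_\alpha([u'])$. As
$\eta \ge v_\alpha([u']) \to v_\alpha([u])$, it follows that
$(\rho + 1)\eta + \alpha(u_0) \ge v_\alpha([u])$, which is the second.

\smallskip\noindent(1)
We have $\eta \ge \alpha(\Wt{3,0}) \to q$, because $[\Wt{3,0}]$ is in
$\Gamma_k$. The second part holds because adding an element cannot decrease a
sum.

\smallskip\noindent(2)
Let $(\xi, \rho)$ and $(\xi', \rho')$ be good. Put
$e = (\rho/2)\eta + \alpha(\frac12\Wt{3, \xi})$ and define $e'$ likewise. Then
$e + e \ge q$, so $e \ge q/2$ by $\Ax{h_2}$, and similarly $e' \ge q/2$. Hence
$e + e' \ge q$, which says that the midpoint of the two pairs is good. Any
convex combination with dyadic coefficients is the average of a list of $2^n$
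pairs, with repetitions, and so is reached by taking midpoints.

\smallskip\noindent(3)
If $\lambda$ is a constraint, apply $(*)$ with $u_0 = \Wt{1, \xi}$,
$u' = \Wt{2, 0}$ and $u = \Wt{2, \lambda}$. If $\lambda = 0$, use (1). The
general case follows by (2).

\smallskip\noindent(4)
By (3), $(\xi + \lambda, 5)$ is good. Take its midpoint with $(0, 1)$.

\smallskip\noindent(5)
Apply $(*)$ with $u' = \Wt{3, g'}_b$ and $u = \Wt{3, g}_b$, letting $u_0$ agree
with $\Wt{3, \xi}$ on the variables of bank $b$ and vanish elsewhere.

\smallskip\noindent(6)
Let $w = a_1 \ldots a_n$ be as in Lemma~\ref{lem:matrices}(i). Define row
vectors by $\pi_n = (1, 0, \ldots, 0)$ and $\pi_{t-1} = \pi_t S_{a_t}$. They
are dyadic probability vectors, and $\pi_0 y = y_w(1) \in [-2, 0]$. Put
\[
X_t = \sum_j \pi_t(j)\, x_{t \bmod 2,\, j}, \qquad
\gamma_0 = g_*, \qquad
\gamma_t = g_{t \bmod 2,\, a_t} \quad (t \ge 1).
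\]
We show by downward induction on $t$ that $(X_t + \gamma_t, 4)$ is good. For
$t = n$, this follows from (1) and (3), since $X_n + \gamma_n$ is a constraint
$\Ax{c_2}$. Suppose it holds for some $t \ge 1$. Averaging the constraints
$\Ax{c_1}$ with gate $\gamma_t$, using the coefficients $\pi_t(j)$, gives
$\gamma_t - X_t + 2X_{t-1} \in \Lambda$. So $(X_{t-1} + \gamma_t, 3)$ is good
by (4). As $(\gamma_{t-1}, \gamma_t)$ is a jump of side $(t-1) \bmod 2$, claim
(5) shows that $(X_{t-1} + \gamma_{t-1}, 4)$ is good.

Thus $(X_0 + g_*, 4)$ is good. Averaging the constraints $\Ax{c_3}$ with the
coefficients $\pi_0(j)$ gives $g_* - X_0 + (\pi_0 y)z \in \Lambda$, so
$(g_* + \frac12(\pi_0 y)z,\, 3)$ is good by (4). By $\Ax{c_4}$, we have
$-\frac12(\pi_0 y)z \in \Lambda$, and (3) finishes the proof.
\Done

We turn to counterexamples. A proof needed only one word, whereas a
counterexample must allow for all of them. The number $N$ in
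Lemma~\ref{lem:matrices} lets us do this on a finite tree.

\begin{Lemma}\label{lem:counter}
Let $k \in \Rej$. There is a finite poset $T$ such that, for every dyadic
$\theta \in [0, 1)$, some assignment in $\VK(T, \theta)$ gives all formulas of
$\Gamma_k$ the value $0$ and gives $[\Wt{3, g_*}]$ a non-zero value.
\end{Lemma}
\Proof
Take $N$ as in Lemma~\ref{lem:matrices}(ii). Let $T$ be the set of words of
length at most $N + 1$, with $w \preceq w'$ iff $w$ is a prefix of $w'$.

\smallskip\noindent{\em The data.}
Write $\Ones$ for the column vector of $d$ ones. Choose a positive integer
$\sigma$ so large that the vectors
\[
h'_w = 2^{|w|} \sigma y_w - (2^{|w|+1} - 1)\Ones
\]
satisfy $h'_w(1) \ge 1$ for $|w| \le N$ and $h'_w \ge \Ones$ for $|w| = N$.
Since $S_a\Ones = \Ones$, we have $h'_{wa} = 2 S_a h'_w - \Ones$. Put
$h_w = h'_w$ if $|w| < N$ and $h_w = \Ones$ otherwise. Then, throughout $T$,
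\[
h_{wa} \le 2 S_a h_w - \Ones, \qquad
h_w(1) \ge 1, \qquad
h_\varepsilon = \sigma y - \Ones. \eqno{(**)}
\]

\noindent{\em The registers.}
Define $r_w \in \Dy^I$ for $w \in T$ as follows. The entry at $z$ is $\sigma$.
Bank $|w| \bmod 2$ holds $h_w$. The other bank holds $h_{w'}$, where $w'$ is
the parent of $w$, or holds zeros if $w = \varepsilon$. The following gates are
{\em open} at $w$ and have entry $-1$:
\begin{itemize}
\item $g_*$, if $w = \varepsilon$;
\item $g_{|w| \bmod 2,\, a}$, if $1 \le |w| \le N$ and $w$ ends in $a$;
\item all four gates $g_{b,a}$, if $|w| = N + 1$.
\end{itemize}
The remaining gates are {\em closed} at $w$ and have entry $\kappa$, a large
positive integer independent of $w$.

We claim that $\lambda \cdot r_w \ge 0$ for every constraint $\lambda$ and
every $w \in T$. This is clear for $\Ax{c_4}$. If the gate of $\lambda$ is
closed at $w$, we ensure it by the choice of $\kappa$. If the gate is open and
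$|w| \le N$, it is one of the statements $(**)$. If $|w| = N + 1$, both banks
hold $\Ones$, so $\lambda \cdot r_w = 0$ for all constraints $\Ax{c_1}$ and
$\Ax{c_2}$.

\smallskip\noindent{\em The assignment.}
We write each register as a difference of two order-reversing functions. Let
$C$ be a large integer and put
\[
p_i^\pm(\varepsilon) = C \pm \frac{r_\varepsilon(i)}{2}, \qquad
p_i^\pm(wa) = p_i^\pm(w) - \frac{|\delta| \mp \delta}{2},
\]
where $\delta = r_{wa}(i) - r_w(i)$. Then $p_i^+(w) - p_i^-(w) = r_w(i)$, and
neither function changes along an edge on which $r_w(i)$ does not change. Each
$p_i^\pm$ is $C$ plus an order-reversing function independent of $C$. As
$\theta < 1$, they all belong to $\VK(T, \theta)$ once $C$ is large enough. Put
$\alpha(P_i^\pm) = p_i^\pm$ and $\alpha(Q) = q = \alpha(\Wt{3, 0})$. The value
of $[u]$ is then $\Up{q - \alpha(u)}$, and
\[
\alpha(\Wt{m, \xi})(w) = \alpha(\Wt{m, 0})(w) + D\, \xi \cdot r_w.
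\]

\noindent{\em The values.}
The formula $[\Wt{3, 0}]$ has value $\Up{0} = 0$. For a constraint $\lambda$,
we have $q - \alpha(\Wt{2, 0}) \ge q - \alpha(\Wt{2, \lambda})$ pointwise, so
the formula for $\lambda$ has value $0$.

Now let $(g, g')$ be a jump of side $b$. Let $\beta = 3D\sum (p_i^+ + p_i^-)$,
where $i$ ranges over bank $b$. The values of $[\Wt{3, g}_b]$ and
$[\Wt{3, g'}_b]$ are $\Up{f}$ and $\Up{f'}$, where
\[
f(w) = \beta(w) - D\, r_w(g), \qquad f'(w) = \beta(w) - D\, r_w(g').
\]
If $g$ is closed at $w$, or if $|w| = N + 1$, then $r_w(g') \le r_w(g)$, so
$f'(w) \ge f(w)$. Otherwise $g$ is open and $|w| \le N$, so $b = |w| \bmod 2$.
Let $g' = g_{1-b,a}$. At $wa$, the gate $g'$ is open and bank $b$ still holds
$h_w$. Hence $\beta(wa) = \beta(w)$ and $f'(wa) = f(w)$. By $(\dagger)$,
$\Up{f'} \ge \Up{f}$, so the formula for the jump has value $0$.

Lastly, the value of $[\Wt{3, g_*}]$ at $\varepsilon$ is at least
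$-D\, r_\varepsilon(g_*) = D > 0$.
\Done

The two lemmas together give our main result.

\begin{Theorem}\label{thm:main}
If $k \in \Acc$, then $\Sigma_k$ is provable in $\SLi$. If $k \in \Rej$, then
$\Sigma_k$ is not provable in $\NLc$. Hence every logic between $\SLi$ and
$\NLc$ is undecidable, even on sequents built by implication alone from a fixed
finite set of variables.
\end{Theorem}
\Proof
For $k \in \Acc$, Lemma~\ref{lem:proofs}(6) gives
$4\eta \ge \alpha(\Wt{3, g_*}) \to q$. So $\Sigma_k$ is valid in every halving
pocrim, and it is provable by Theorem~\ref{thm:complete}.

Let $k \in \Rej$ and suppose that $\Sigma_k$ has a proof in $\NLc$. The proof
uses $\CWCn$ for only finitely many $n$. Choose a dyadic $\theta \in (0,1)$
with $\theta^2(1 + 2^{-n}) \ge 1$ for all of them. Lemmas~\ref{lem:counter},
\ref{lem:K} and~\ref{lem:regular} give an involutive strict halving pocrim that
satisfies these laws $\Cwcn$, together with an assignment under which the
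hypotheses of $\Sigma_k$ have value $0$ and its conclusion does not. This
contradicts soundness.

So for any logic $\mathbf{L}$ in the interval, the set of $k$ with
$\Sigma_k \in \mathbf{L}$ contains $\Acc$ and is disjoint from $\Rej$. It is
therefore undecidable.
\Done

\section{Further Results}\label{sec:further}

A formula without variables or halving is equivalent in $\ALi$ to $0$ or to
$1$. For the logics up to $\HLc$, one variable is already too many.

\begin{Theorem}\label{thm:one}
Every logic between $\SLi$ and $\HLc$ is undecidable on sequents built by
implication from the constant $1$ and a single variable.
\end{Theorem}
\Proof
Rename the variables of $\Sigma_k$ other than $Q$ as $P_1, \ldots, P_m$. With a
new variable $P$, define
\[
G_0 = Q, \qquad G_{j+1} = P \Lolly G_j, \qquad
F_j = G_j \Lolly G_j \Lolly G_{j-1}.
\]
Let $A^*$ be the result of simultaneously substituting $F_j$ for each $P_j$ and
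$G_{m+1}$ for $Q$ in $A$. The formulas of $\Sigma_k^*$ are anchored and contain
only $P$ and $Q$. Let $\Sigma'_k$ be $\Sigma_k^*$ with $Q$ replaced by $1$.
Provability is closed under substitution, so $\SLi$ proves $\Sigma'_k$ when
$k \in \Acc$. It suffices to show that $\HLc$ does not prove it when
$k \in \Rej$.

Take $T$ and $\alpha$ from Lemma~\ref{lem:counter} with $\theta = 0$. Write
$p_i = \alpha(P_i)$ and $q = \alpha(Q)$, and let the integer $B$ bound all
values of the $p_i$. Enlarge $T$ to $T'$ by adding a maximal point $(t, i)$ for
each $t \in T$ and $1 \le i \le m$, lying above exactly those $s \in T$ with
$s \preceq t$. Define an assignment $\alpha'$ in $\VK(T', 0)$ by the first two
rows of this table:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \mbox{at } t \in T & \mbox{at } (t, i) \\ \hline
P & B & p_i(t) \\
Q & (m + 1)B + q(t) & i\, p_i(t) \\
G_j & (m + 1 - j)B + q(t) & \max\{i - j, 0\}\, p_i(t)
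\end{array}
\]
The third row holds for $0 \le j \le m + 1$, because $G_j$ has value
$\Up{\alpha'(Q) - j\alpha'(P)}$ and $(i - j)p_i(s) \le (m + 1 - j)B$ for all
$i$ and $s$.

For $1 \le j \le m$, the formula $F_j$ has value $\Up{f_j}$, where
$f_j = v_{\alpha'}(G_{j-1}) - 2v_{\alpha'}(G_j)$. On $T$ we have
$f_j(t) = (j - m)B - q(t) \le 0$. At the new points, $f_j(t, j) = p_j(t)$ and
$f_j(t, i) \le 0$ for $i \ne j$. So on $T$ the value of $F_j$ is $p_j$. The
value of $G_{m+1}$ is $q$ on $T$ and $0$ elsewhere.

By induction, for each anchored formula $A$ in $Q, P_1, \ldots, P_m$, the
function $v_{\alpha'}(A^*)$ equals $v_\alpha(A)$ on $T$ and vanishes elsewhere.
Indeed, if $A$ is $A_1 \Lolly A_2$, then
$v_{\alpha'}(A_2^*) - v_{\alpha'}(A_1^*)$ is at most $0$ at the new points, so
they contribute nothing to the maxima defining $\to$. Thus the hypotheses of
$\Sigma_k^*$ have value $0$ and its conclusion does not.
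Lemma~\ref{lem:regular} transfers these values to a model of $\HLc$ in which
the value of $Q$ is the greatest element. This refutes $\Sigma'_k$.
\Done

Lattice operations do not disturb the argument. In our notation, a commutative
integral residuated lattice with square roots \cite{Hoehle95} is a halving
pocrim whose order is a lattice.

\begin{Corollary}\label{cor:lattices}
The class of commutative integral residuated lattices with square roots has an
undecidable equational theory. So do the classes of its bounded members and of
its involutive members.
\end{Corollary}
\Proof
Validity of $C_1, \ldots, C_n \vdash A$ is expressed by the equation
$C_1 \to \cdots \to C_n \to A = 0$. For $k \in \Acc$, the equation for
$\Sigma_k$ holds in every halving pocrim. For $k \in \Rej$, it fails in some
$\VK(T, \theta)_q$, so we need only check that this algebra is a lattice. Now
$\VK(T, \theta)$ is closed under pointwise minima, and
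$\max\{x \to q, y \to q\} = \min\{x, y\} \to q$. Hence $\VK(T, \theta)_q$ has
binary suprema, and its involution supplies the infima.
\Done

Finally, we make precise how little separates the undecidable logic $\NLc$ from
the decidable logic $\CLc$. We use Ben Yaacov's theorem that a sequent is
provable in $\CLc$ iff it is valid in $[0,1]$ under capped addition, truncated
subtraction and ordinary halving (\cite{BY13}; see also \cite{AO12}).

\begin{Theorem}\label{thm:near}
$\Gamma \vdash A$ is provable in $\CLc$ iff $\Gamma, 1/2^n \vdash A$ is
provable in $\NLc$ for every $n$.
\end{Theorem}
\Proof
Suppose a proof of $\Gamma \vdash A$ in $\CLc$ has $m$ leaves that are
instances of $\Ax{CWC}$. Given $n$, put $l = n + m$. By $\Ax{EFQ}$ and
monotonicity of halving, $\NLc$ proves $1/2^l \vdash B/2^l$ for every $B$. So
by $[\mathsf{CWC}_l]$ it proves each of those leaves with the extra assumption
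$1/2^l$. The four rules carry the extra assumptions down the proof, giving
$\Gamma \vdash A$ with $m$ extra copies of $1/2^l$. By $\Ax{SPL}$, one copy of
$1/2^n$ supplies $2^m \ge m$ of these.

Conversely, $\NLc$ is sound for $[0,1]$. If $\Gamma, 1/2^n \vdash A$ is valid
there for every $n$, then so is $\Gamma \vdash A$, which is therefore provable
in $\CLc$.
\Done

\section{Final Remarks}\label{sec:final}

The earlier results closest to ours are on the side of decidability. Blok and
van Alten \cite{BvA02} showed that pocrims have a decidable quasi-equational
theory, and Blok and Ferreirim \cite{BF00} did the same for hoops, where work
of Bova and Montagna \cite{BM09} gives a polynomial space bound. Arthan and
Oliva \cite{AO12} studied decision problems for coops. They also proved the
distributive law of Lemma~\ref{lem:unique} for coops; for square roots it goes
back to H\"ohle \cite{Hoehle95}. Geoffroy \cite{Geoffroy25} has given cut-free
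calculi for continuous logics without the hoop axiom. Our algebras $\VK(T, 0)$
are uncapped dyadic versions, over finite spaces, of the algebras of
semicontinuous functions in his intuitionistic semantics. We know of no earlier
undecidability theorem for the square root axioms.

Encoding machine instructions as implications is standard in linear logic.
Lincoln, Mitchell, Scedrov and Shankar \cite{LMSS92} did so using exponentials
and additives, and Kopylov's theorem \cite{Kopylov01} shows that their
undecidability result does not survive weakening. Vidal \cite{Vidal21} obtained
undecidable consequence relations from real-valued transitive Kripke models, in
modal logics that contain the pointwise {\L}ukasiewicz connectives.
Lemma~\ref{lem:matrices} is assembled from known devices: the coding of counter
machines by prime powers \cite{Minsky67,Conway72}, the comparison of block
lengths through exponentials \cite{Freivalds81,CL89} and Turakainen's passage
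from arbitrary to stochastic matrices \cite{Turakainen69}. See \cite{Rote24}
for undecidability with a fixed automaton and \cite{FGHO14} for a different
inseparability result. We include a proof because we need the uniform bound
$N$.

Two cases lie outside our interval and we leave them open. The first is affine
logic with just $\Ax{HLB}$, $\Ax{HUB}$ and a rule asserting uniqueness, where
the proof of Lemma~\ref{lem:proofs} is not available. The second is $\HLi$ with
the remaining rule of \cite{AO13}, that $a \le a \to b$ implies $a \le b/2$.
That rule fails in our algebras. If $T$ is a two-element chain, listed from its
least point, then $a = (1, \theta)$ and $b = (1 + \theta, 1 + \theta)$ belong
to $\VK(T, \theta)$ and $a \to b = (1, 1) \ge a$, yet $a \not\le b/2$. So the
second refinement of unique halving does not follow from
$\Ax{h_1}$--$\Ax{h_3}$, even with any one law $\Cwcn$. It would be interesting
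to know whether adding it restores decidability.

\section*{Appendix}

We prove Lemma~\ref{lem:matrices}. A word will describe a purported run of a
machine, and the first entry of $y_w$ will record a penalty for its errors.
Part of each penalty is charged in advance, so a word cannot avoid it by
leaving a configuration unfinished for ever.

\medskip\noindent{\em The machine.}
Fix a deterministic counter machine \cite{Minsky67} that, on input $k$, halts
in a state {\em accept} if $k \in \Acc$ and in a different state {\em reject}
if $k \in \Rej$. Its initial state is not a halting state. Assign distinct
primes to its states and counters and let $p$ be their product. The code of a
configuration is the prime of its state multiplied by each counter's prime
raised to the value of that counter.

The residue $i$ of a code $n$ modulo $p$ determines the state and which
counters are zero. So there are natural numbers $m_i$ such that the next
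configuration has code $m_i n/p$. Put $m_i = 0$ for the residues that contain
no code of a non-halted configuration. For every positive integer $n$, let
$\mu(n) = m_{n \bmod p}\, n$, and call $n$ {\em accepting} if the prime of
{\em accept} divides it. Let $F$ be the set of residues of non-accepting
numbers, and let $n_0$ be the code of the initial configuration on input $k$.
A sequence of positive integers $n_0, n_1, \ldots, n_h$ is then an initial
segment of the run iff $p n_j = \mu(n_{j-1})$ for $1 \le j \le h$.

\medskip\noindent{\em The penalty.}
Let $c$ be a power of $1/2$ with $5pc \le 1$. Each word has a unique expression
\[
w = 0^{n_1 - 1} 1 \cdots 0^{n_h - 1} 1\, 0^n,
\qquad h, n \ge 0, \quad n_1, \ldots, n_h \ge 1.
\]
Put $t_j = n_1 + \cdots + n_j$, with $t_0 = 0$, and
\[
\delta_j = c^{t_{j-1}} \bigl(c^{\mu(n_{j-1})} - c^{p n_j}\bigr)^2.
\]
Thus $\delta_j \ge 0$, with equality iff $p n_j = \mu(n_{j-1})$. Call $w$
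{\em live} if none of $n_1, \ldots, n_h$ is accepting, and define
\[
\ell(w) =
\begin{cases}
\delta_1 + \cdots + \delta_h + c^{t_h + 2\mu(n_h)}
  & \text{if $w$ is live,} \\
\delta_1 + \cdots + \delta_j
  & \text{if $n_j$ is the first accepting number.}
\end{cases}
\]
Let $E = \max\{2p,\, 1 + 2\max_i m_i\}$. For each residue $r$ modulo $p$ and
$1 \le e \le E$, define {\em auxiliary quantities}
\[
u_{r,e}(w) = c^{t_h + en}, \qquad v_r(w) = c^{t_h + \mu(n_h) + pn}
\]
if $w$ is live and $n \equiv r$, and let them be $0$ otherwise. As
$t_h + n = |w|$, they all lie in $[0, c^{|w|}]$.

\medskip\noindent{\em The matrices.}
We use a prime to mark values after one more letter is read. The letter $0$
increases $n$ by one, so
\[
\ell' = \ell, \qquad u'_{r+1,e} = c^e u_{r,e}, \qquad v'_{r+1} = c^p v_r.
\]
The letter $1$ completes a block with $n_{h+1} = n + 1$. If $w$ is live and
$n_{h+1} \equiv i$, then
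\[
c^e u_{i-1,e} = c^{t_h + e n_{h+1}}, \qquad
c^p v_{i-1} = c^{t_h + \mu(n_h) + p n_{h+1}}.
\]
Expanding the square in $\delta_{h+1}$, we find
\begin{align*}
\ell' &= \ell + \sum_{i} \bigl(c^{2p} u_{i-1,2p} - 2c^p v_{i-1}\bigr)
        + \sum_{i \in F} c^{1 + 2m_i} u_{i-1,\,1+2m_i}, \\
u'_{0,e} &= \sum_{i \in F} c\, u_{i-1,1}, \qquad\qquad
v'_0 = \sum_{i \in F} c^{1 + m_i} u_{i-1,\,1+m_i},
\end{align*}
and $u'_{r,e} = v'_r = 0$ for $r \ne 0$. These equations also hold when $w$ is
not live, since the auxiliary quantities then vanish and $\ell$ stays fixed.

So for either letter, $\ell' - \ell$ and the new auxiliary quantities are
dyadic linear combinations of the old auxiliary quantities, with coefficients
independent of $w$ and $k$. The absolute values of the coefficients sum to at
most $4pc$ for $\ell' - \ell$ and to at most $pc$ for each auxiliary quantity.

Let $y_w$ have first entry $\ell(w)$, followed by $\ell(w) + x(w)$ and
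$\ell(w) - x(w)$ for each auxiliary quantity $x$. Each entry of $y_{wa}$ has
the form $\ell + \sum_x \tau_x x$, evaluated at $w$, where
$\sum_x |\tau_x| \le 5pc \le 1$. This equals
\[
\Bigl(1 - \sum_x |\tau_x|\Bigr)\ell
  + \sum_x |\tau_x| \bigl(\ell + \operatorname{sgn}(\tau_x)\, x\bigr),
\]
a convex combination of entries of $y_w$ with dyadic coefficients. These
coefficients form the rows of $S_a$. The vector $y = y_\varepsilon$ is
computable from $k$ and has dyadic entries in $[-1, 2]$.

\medskip\noindent{\em The two cases.}
If $k \in \Acc$, let $n_0, \ldots, n_h$ be the run and let
$w = 0^{n_1 - 1} 1 \cdots 0^{n_h - 1} 1$. Then $w$ is non-empty and not live,
and every $\delta_j$ is $0$. So $y_w(1) = \ell(w) = 0$, which proves (i).

If $k \in \Rej$, the run is finite and contains no accepting number. For live
$w$, the last term of $\ell(w)$ is positive. For other $w$, the sequence up to
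the first accepting number is not an initial segment of the run, so one of the
terms $\delta_j$ of $\ell(w)$ is positive. Hence $y_w(1) > 0$ for all $w$.

Now consider the prefixes $w$ of an infinite word. If one of them is not live,
or if the word contains only finitely many $1$s, then $\ell(w)$ is eventually a
positive constant. Otherwise the word gives an infinite sequence
$n_0, n_1, \ldots$. This is not the run, so some $\delta_j$ is positive, and
eventually $\ell(w) \ge \delta_j$. In every case the auxiliary quantities tend
to $0$, so all entries of $y_w$ are positive for some prefix $w$. Stochastic
matrices preserve this property. The words that lack it therefore form a binary
tree with no infinite branch, which is finite by K\"onig's lemma. Any $N \ge 1$
exceeding their lengths satisfies (ii).
\Done

\end{document}
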